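# The Cost of a Kernel Line in a Tensor Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalization and attention layers enter tensor programs through an extra instruction, which returns the empirical kernel of two hidden vectors. We determine how many basic lines, that is, products with Gaussian matrices and coordinatewise nonlinearities, are needed to replace it at width $n$. With boundedly many products and depth $D$, the optimal error has order $(\log n)^{1-D}$. To reach the error $n^{-1/2}$ of the Gaussian-process approximation, $\Theta(\log n/\log\log n)$ products are necessary and sufficient. With uniformly Lipschitz nonlinearities the answer is $\Theta(\log n)$ lines, and with transposes five products suffice. The lower bounds allow arbitrary weight sharing.

## 1. Introduction

A normalized linear layer of width $n$ is the map $x\mapsto y$ given by
$$
g=Wx,\qquad s=\tfrac1n\,g^\top g,\qquad y=\frac{g}{\sqrt{1+|s|}},\tag{1.1}
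$$
where $W$ has independent $\mathcal N(0,1/n)$ entries. The middle step hands one exact average to all $n$ neurons, and attention scores do the same. To describe such layers, the basic language Netsor of tensor programs is enlarged. Yang [Yan19] adds a Moment instruction. Agazzi, Mosig García and Trevisan [AMT26] add a Kernel instruction, obtaining the language Netsor$^K$. They prove that finite-width executions are within $O(n^{-1/2})$ of their Gaussian limits, for Lipschitz Netsor programs and for non-degenerate Netsor$^K$ programs.

One step of their proof trades a degenerate matrix product for a coordinatewise line. We ask the analogous question about the new instruction. *Can a Kernel line be traded for basic lines, within the same error $n^{-1/2}$, and how many does it take?*

### 1.1. Tensor programs

**Operations.** All vectors in this paper have dimension $n\ge2$. A Netsor program starts from input vectors and defines new vectors by lines of two kinds.

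- MatMul: $g=Wh$, where $h$ is an earlier vector, called the parent. A matrix may appear in several lines.
- NonLin: $h=\phi(h^1,\dots,h^r)$ coordinatewise, where $h^1,\dots,h^r$ are distinct earlier vectors, $r\ge0$, and $\phi$ is a Borel function.

A Kernel line returns the scalar $h\star h'=h^\top h'/n$.

**Program execution.** The matrices are independent and $n\times n$, with i.i.d. $\mathcal N(0,1/n)$ entries. We write $|v|_n=\|v\|/\sqrt n$ and $\mathbf 1=(1,\dots,1)$. Products and powers of vectors are coordinatewise.

**Size of a program.** We denote by

- $L$ the number of lines;
- $M$ the number of MatMul lines;
- $D$ the depth, which is the largest number of MatMul lines along a chain of dependencies;
- $k$ the largest number of lines using the same matrix.

A program is *$\lambda$-Lipschitz* if all its nonlinearities satisfy $|\phi(0)|\le\lambda$ and $|\phi(a)-\phi(b)|\le\lambda\|a-b\|_1$.

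**Blocks.** A *block* $T$ is a Netsor program with inputs $h,h'$ and a designated output vector $y$. It may depend on $n$. Its error as a substitute for a Kernel line is
$$
\operatorname{err}(T)=\sup_{h,h'\in[-1,1]^n}\Big(\mathbb E\,\big|y-(h\star h')\mathbf 1\big|_n^2\Big)^{1/2}.
$$
For fixed inputs the target is deterministic, so this is the normalized Wasserstein distance $\mathcal W_2$ used in [AMT26].

### 1.2. Main results

**Theorem 1.1 (Bounded size).** *Fix $1\le D\le M$. There are $c,C>0$, depending only on $M$, such that for all large $n$*
$$
c\,(\log n)^{1-D}\le\inf_T\operatorname{err}(T)\le C\,(\log n)^{1-D}.
$$
*The infimum is over blocks of depth at most $D$ with at most $M$ MatMul lines.*

Each layer thus gains exactly one factor $\log n$, and polynomial accuracy requires a growing program.

**Theorem 1.2 (Cost of a Kernel line).** *There is a universal $A_0\ge1$ such that, for fixed $A\ge A_0$, the least number $M_n$ of MatMul lines in a block with $\operatorname{err}(T)\le A/\sqrt n$ satisfies*
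$$
\Big(\frac14-o(1)\Big)\frac{\log n}{\log\log n}\le M_n\le\Big(\frac12+o(1)\Big)\frac{\log n}{\log\log n}.
$$
*Among blocks with $k=(\log n)^{o(1)}$, the least number is $(\frac12+o(1))\log n/\log\log n$.*

If the Lipschitz constants must be independent of the width, as in [AMT26], the cost is larger.

**Theorem 1.3 (Lipschitz blocks).** *For every $\lambda\ge2$ there are $c,C,\varepsilon_0>0$ such that, whenever $Cn^{-1/2}\le\varepsilon\le\varepsilon_0$, the least number of lines in a $\lambda$-Lipschitz block with $\operatorname{err}(T)\le\varepsilon$ lies between $c\log(1/\varepsilon)$ and $C\log(1/\varepsilon)$.*

In Section 2.2 we deduce that whole Netsor$^K$ programs compile into Netsor with $O(\log n/\log\log n)$ lines. This is optimal already for (1.1).

**Scope and comparison with existing limits.** Theorems 1.1 and 1.2 describe a finite-width obstruction. At infinite width, two MatMul lines reach any accuracy (Remark 3.2), so the lower bounds are invisible in the limit. They assume no regularity or growth condition on the nonlinearities and no non-degeneracy.

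Uniformity in the input is essential, since for one known input the kernel can be written into the program as a constant. Our lower bounds use inputs of dimension $n$, and do not apply to programs that exploit a small fixed input dimension. We do not close the factor two in Theorem 1.2 for unrestricted weight sharing.

**Structure of the proof.** The upper bounds come from two explicit blocks. For the lower bounds we feed the program i.i.d. bits of bias $\vartheta$ and bound how fast the law of one neuron can vary with $\vartheta$.

For general nonlinearities we couple two finite-width executions so that most neurons have *identical* histories. The remaining neurons perturb the Gram matrices only through their leverage scores. These sum to at most $k$, whatever the nonlinearities are. The factor $\log n$ is the largest of $n$ squared Gaussians.

For Lipschitz programs we pass to a regularized infinite-width execution. There we show that $\vartheta\mapsto(\mathbb E_\vartheta f^2)^{1/4}$ is $C^L$-Lipschitz for Lipschitz observables $f$, however ill-conditioned the covariance is.

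**Related works.** Limit theorems for enlarged languages are proved in [Yan19, AMT26], and more recently in [Mos26] for backward passes and in [ZL26] for attention with $n^{-1/2}$ scaling. These works take the scalar instructions as primitives. Transformers are compiled into plain networks in [SVG26], but there the weights can be chosen, so that a sum is an affine map. We know of no earlier bounds on the cost of simulating a scalar instruction with random weights.

The closest analogue is the coin problem for Boolean circuits. Circuits of AND, OR and NOT gates with size $s$ and constant depth $D$ can detect a bias of order $(\log s)^{1-D}$ [OW07, Ama09], and no smaller one [CGR14]; see [LSS+19] for an account. The hard inputs, the idea of amplifying layer by layer, and the use of sensitivity bounds [Bop97] come from that literature. Its theorems do not cover real-valued programs.

Averaging through unknown random coefficients is also studied in wireless communication [Mic22]. Our Lipschitz block is a relative of ratio consensus [KDG03], and Proposition 2.2 uses channel inversion, a standard device in that field. The Gram–Schmidt coupling of Lemma 3.9 is adapted from Reeves [Ree25].

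**Structure of this work.** Section 2 presents the blocks and two extensions. Section 3 contains the estimates, and Section 4 deduces the theorems.

## 2. Examples and Extensions

### 2.1. Examples

**Averaging block.** The output $y=\frac1r\sum_{j\le r}(W_jh)(W_jh')$ has error of order $r^{-1/2}$. This block needs order $n$ lines to reach the error $n^{-1/2}$.

**Power block.** Fix positive integers $m_1,\dots,m_{D-1}$. Put $P_t=m_1\cdots m_t$, $P_0=1$, and $\mu_m=\mathbb EZ^{2m}$ for a standard Gaussian $Z$. The following multilayer perceptron estimates $q=|u|_n^2$.

> **Program 1.** Input $u$; distinct matrices $W_1,\dots,W_D$.
>
> 1. $g^1=W_1u$.
> 2. For $t=1,\dots,D-1$: $\;g^{t+1}=W_{t+1}\big((g^t)^{m_t}/\sqrt{\mu_{m_t}}\big)$.
> 3. $\hat q(u)=|g^D|^{2/P_{D-1}}$.

Taking $u=\sqrt{|\mathbf 1+hh'|}$ and $y=\hat q(u)-\mathbf 1$ gives a block with $M=D$ and $k=1$. With the activations $x^2,x^3,\dots,x^D$, its error will be $O(1/D!+n^{-1/2})$.

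**Consensus block.** Let $[\,\cdot\,]$ denote clipping to $[-1,1]$. The following block is $2$-Lipschitz and has $13t+2$ lines.

> **Program 2.** Inputs $h,h'$; distinct matrices $W_1,\dots,W_t$.
>
> 1. Define $\mathbf 1$, and define $u^0=2^{-5t}[h][h']$ by $5t$ halvings.
> 2. For $s=1,\dots,t$: $\;a^s=W_s\mathbf 1$, $\;b^s=W_su^{s-1}$, $\;u^s=\dfrac{[u^{s-1}]+a^s[b^s]}{1+(a^s)^2}$.
> 3. $y=2^{5t}u^t$, by $5t$ doublings.

### 2.2. Extensions

**Whole programs.** A Netsor$^K$ program may contain Kernel lines, scalar maps $s=\psi(s_1,\dots,s_j)$, and NonLin lines with scalar parameters. We use the regularity assumptions of [AMT26]. Scalar maps and ordinary nonlinearities are Lipschitz, and parametric nonlinearities satisfy
$$
|\phi(a;s)-\phi(b;t)|\le C(1+\|s\|+\|t\|)\|a-b\|+C(1+\|a\|+\|b\|)\|s-t\|.\tag{2.1}
$$

**Theorem 2.1 (Compilation).**

*(i) Fix a Netsor$^K$ program as above. For each large $n$ there is a Netsor program with $O(\log n/\log\log n)$ lines, using the same matrices and some new ones, with the following property. For every vector $h$ of the original program it contains a vector $\hat h$ such that*
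$$
\big\|\,|h-\hat h|_n\big\|_{L^p}\le C_p\,n^{-1/2}\qquad\text{for all }p<\infty,
$$
*uniformly over inputs in $[-1,1]^n$.*

*(ii) Fix $A<\infty$ and let $(g,y)$ be as in (1.1). Suppose that a Netsor program with input $x$ contains vectors $\hat g,\hat y$ with*
$$
\mathcal W_2\big((\hat g,\hat y)/\sqrt n,\ (g,y)/\sqrt n\big)\le A/\sqrt n\qquad\text{for all }x\in\{0,1\}^n.
$$
*Then it has at least $(\frac14-o(1))\log n/\log\log n$ MatMul lines.*

Part (i) is a pathwise statement. Part (ii) excludes even an approximation in law by an unrelated architecture.

**Transposes.** The obstruction depends on the matrices being applied from one side only.

**Proposition 2.2.** *If MatMul lines may also use $W^\top$, then for every $n$ there are blocks with five MatMul lines and arbitrarily small error.*

*Proof.* Let $m>0$ and set
$$
\xi=W_1\mathbf 1,\qquad g=W_2\exp(m\xi),\qquad e=\mathbb 1\{\xi\ge m^{-1}\log|g|-m^{-1/2}\},
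$$
$$
a=W_3e,\qquad b=W_3^\top(hh'/a),\qquad y=\big[W_3(eb)/(na)\big],
$$
where undefined values are set to zero. Almost surely $\xi$ has a unique largest coordinate $\xi_j$, and $m^{-1}\log|g_i|=\xi_j+O(1/m)$ for every $i$ as $m\to\infty$. Hence $e$ is the $j$-th basis vector with probability tending to one, on an event that does not involve $h,h'$.

On that event $a_i=(W_3)_{ij}$, so $b_j=h^\top h'$ and $y=(h\star h')\mathbf 1$ almost surely. Elsewhere each coordinate errs by at most $2$. ∎

## 3. Technical lemmas

For matrices, $\|\cdot\|$ is the Frobenius norm and $S^+$ is the pseudoinverse. Constants $C,c$ may change from line to line. We use four standard facts.

- **Rosenthal's inequality.** An average of $n$ i.i.d. centered copies of $Y$ has $L^p$ norm at most $C_p\|Y\|_{L^p}/\sqrt n$, for $p\ge2$.
- **Hypercontractivity.** A polynomial $Q$ of degree $m$ in Gaussian variables satisfies $\|Q\|_{L^p}\le(p-1)^{m/2}\|Q\|_{L^2}$, for $p\ge2$.
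- **Gaussian concentration.** A Lipschitz function of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^4}\le C\operatorname{Lip}(f)$.
- **Operator norms.** $\mathbb P(\|W\|_{\rm op}>2+u)\le e^{-nu^2/2}$ for $u\ge0$.

### 3.1. Moment bounds for the two blocks

**Lemma 3.1.** *For $p\ge2$ there are $\kappa\ge2$ and $C$, depending only on $p$, with the following property. Put $\beta=n^{-1/2}\sum_{t=1}^{D-1}\kappa^{m_t}/P_t$. Then, for every $u\in\mathbb R^n$, Program 1 satisfies*
$$
\|\hat q_i-q\|_{L^p}\le Cqe^\beta\Big(\beta+\frac1{P_{D-1}}\Big),\qquad
\Big\|\max_i|\hat q_i-q|\Big\|_{L^p}\le Cqe^\beta\Big(\beta+\frac{\log n}{P_{D-1}}\Big).
$$

*Proof.* We may assume $q>0$. Then $g^t=\sqrt{q_t}\,Z^t$ with independent standard Gaussian vectors $Z^t$, where
$$
q_1=q,\qquad q_{t+1}=q_t^{m_t}R_t,\qquad R_t=\frac1n\sum_i\frac{(Z_i^t)^{2m_t}}{\mu_{m_t}}.
$$
Therefore
$$
\hat q_i=q\,|Z_i^D|^{2/P_{D-1}}\prod_{t=1}^{D-1}R_t^{1/P_t}.\tag{3.1}
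$$
Write $\log_-r=\max(-\log r,0)$. For $r>0$ and $0<a\le1$,
$$
|r^a-1|\le a\big(|r-1|+\log_-r\big),\qquad \log_-r\le2|r-1|(1+\log_-r).\tag{3.2}
$$

Let $R=R_t$ and $m=m_t$. Hypercontractivity gives $\|Z^{2m}/\mu_m\|_{L^{2p}}\le(4p)^m$, so $\|R-1\|_{L^{2p}}\le C(4p)^m/\sqrt n$. By concavity of the logarithm,
$$
\log_-R\le\log\mu_m+\frac mn\sum_i\log_-\big((Z_i^t)^2\big),
$$
so $\|\log_-R\|_{L^{2p}}\le Cm^2$. Now (3.2) and Hölder's inequality give $\|R^a-1\|_{L^p}\le a\kappa^m/\sqrt n$ for a suitable $\kappa$. Expanding the product and using independence,
$$
\Big\|\prod_tR_t^{1/P_t}-1\Big\|_{L^p}\le\prod_t\Big(1+\frac{\kappa^{m_t}}{P_t\sqrt n}\Big)-1\le\beta e^\beta.
$$

Finally, $|Z^2-1|+\log_-(Z^2)$ has a finite exponential moment. Its $L^p$ norm is at most $C$, and that of the maximum of $n$ copies is at most $C\log n$. Apply (3.2) to the remaining, independent factor of (3.1). ∎

**Remark 3.2.** In the infinite-width execution of [AMT26], each $R_t$ is replaced by its mean $1$. With $D=2$ the error is then $O(1/m_1)$, which is arbitrarily small.

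**Lemma 3.3.** *Let $\rho=\mathbb E(1+Z^2)^{-1}<1$. Program 2 has error at most $\rho^{t/2}+2^{-t}+C/\sqrt n$.*

*Proof.* Consider first the recursion without clipping or rescaling:
$$
v^0=hh',\qquad v^s=\frac{v^{s-1}+a^s\,(W_sv^{s-1})}{1+(a^s)^2}.
$$
Let $\bar v_s$ be the average of the coordinates of $v^s$, and let $\sigma_s=|v^s-\bar v_s\mathbf 1|_n$. Given the past, $W_sv^{s-1}=\bar v_{s-1}a^s+\sigma_{s-1}\zeta$, where $a^s$ and $\zeta$ are independent standard Gaussian vectors. Thus
$$
v_i^s-\bar v_{s-1}=\frac{v_i^{s-1}-\bar v_{s-1}+\sigma_{s-1}a_i^s\zeta_i}{1+(a_i^s)^2}.
$$
These variables are conditionally independent, their means sum to zero, and their second moments average to $\rho\sigma_{s-1}^2$. Hence $\mathbb E\sigma_s^2\le\rho^s$, and $(\bar v_s)$ is a martingale whose $s$-th increment has variance at most $\rho^s/n$. Since $\bar v_0=h\star h'$,
$$
\mathbb E|v^t-(h\star h')\mathbf 1|_n^2\le\rho^t+\frac1{(1-\rho)n}.
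$$

It remains to account for clipping. If $v$ is independent of $W$, then $\mathbb E|Wv|_n^2=\mathbb E|v|_n^2$ and $\mathbb E\sum_i(Wv)_i^4\le3\,\mathbb E\sum_iv_i^4$. By induction, $(\frac1n\mathbb E\sum_i(v_i^s)^4)^{1/4}\le3^s$.

Put $\Delta_s=(\mathbb E|u^s-2^{-5t}v^s|_n^2)^{1/2}$. The inequality $|[a]-b|\le|a-b|+b^2$ gives
$$
\Delta_s\le2\Delta_{s-1}+3\cdot2^{-10t}9^{s-1},\qquad\Delta_0=0.
$$
So $\Delta_t\le2^{-10t}9^t$, and $2^{5t}\Delta_t\le2^{-t}$. ∎

### 3.2. Conditional laws and finite-width sensitivity

For the rest of Section 3, every input of the program equals one vector $x$. Under $\mathbb P_\vartheta$ its coordinates are i.i.d. Bernoulli$(\vartheta)$, independent of the matrices.

Write the MatMul lines as $g^t=W_th^t$, $t\le M$, where the matrices $W_t$ need not be distinct. The *history* of neuron $i$ is $(x_i,g_i^1,\dots,g_i^M)$. It determines the $i$-th coordinate of every vector of the program. By permutation symmetry, its law $\pi_\vartheta$ does not depend on $i$.

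Let $\mathcal F_t=\sigma(x,g^1,\dots,g^t)$ and $I_t=\{s\le t:W_s=W_t\}$. Let $H_t$ have columns $h^s$, $s\in I_t$, and set
$$
S_t=H_t^\top H_t/n,\qquad\gamma_{t,i}=(g_i^s)_{s\in I_t},\qquad\chi_{t,i}=\gamma_{t,i}^\top S_t^+\gamma_{t,i}.
$$

We use Gaussian conditioning in the following form [AMT26, Section 3.2].

**(G)** *Suppose independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries are evaluated on adaptively chosen vectors. Let $u$ be a unit vector, determined by the past and orthogonal to all vectors on which $W$ has been evaluated. Then $\sqrt n\,Wu$ is a standard Gaussian vector independent of the past.*

**Lemma 3.4.** *Given $\mathcal F_{t-1}$, the coordinates $g_i^t$ are independent. The law of $g_i^t$ is that of the last coordinate of $\mathcal N(0,S_t)$, given that the others equal $(g_i^s)_{s\in I_t\setminus\{t\}}$. Moreover, for any random variable $d\in[0,1]$ on the same space,*
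$$
\mathbb E\big[d\max_i\chi_{t,i}\big]\le(2k+8\log n)\,\mathbb Ed+\frac4n,\qquad
\mathbb E\Big[\frac dn\sum_i\chi_{t,i}\Big]\le2k\,\mathbb Ed+\frac4n.\tag{3.3}
$$

*Proof.* Orthogonalize $h^t$ against the earlier columns of $H_t$. If the residual is nonzero, normalize it to a unit vector $u^t$ and put $z^t=\sqrt n\,W_tu^t$. Otherwise let $z^t$ be a fresh standard Gaussian vector. By (G), the $z^t$ are independent and standard Gaussian. Applying $W_t$ to the orthogonal decomposition of $h^t$ gives the regression formula for $\mathcal N(0,S_t)$, which is the first claim.

Next, $\chi_{t,i}$ is $n$ times the squared norm of the projection of the $i$-th row of $W_t$ on the column space of $H_t$. Hence $\chi_{t,i}\le\sum_{s\in I_t}(z_i^s)^2$.

A chi-square variable $Y$ with at most $m$ degrees of freedom has $\mathbb Ee^{Y/4}\le e^{m/2}$, so $\mathbb E(Y-2m-u)_+\le4e^{-u/4}$. For the first bound take $m=k$ and $u=8\log n$, and sum over $i$. For the second take $m=nk$ and $u=0$. ∎

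For positive semidefinite $S,S'$, let $d(S,S')$ be the least $d\in[0,1]$ such that
$$
(1-d)S\preceq S'\qquad\text{and}\qquad(1-d)S'\preceq S.
$$
The leverage scores of a matrix $H$ are $w_i(H)=(HH^+)_{ii}$. They are nonnegative and sum to the rank of $H$.

**Lemma 3.5.** *If $H$ and $H'$ agree outside a set $J$ of rows, then*
$$
d(H^\top H,H'^\top H')\le\sum_{i\in J}\big(w_i(H)+w_i(H')\big).
$$

*Proof.* By Cauchy–Schwarz, $(Hv)_i^2\le w_i(H)\|Hv\|^2$. Summing over the common rows gives $\|H'v\|^2\ge(1-\sum_{i\in J}w_i(H))\|Hv\|^2$. The same holds with $H$ and $H'$ exchanged. ∎

**Lemma 3.6.** *Let $S,S'$ be positive semidefinite of the same size, at most $k$. Let $S_-,S'_-$ be obtained by deleting the last row and column, and let $\gamma_-$ lie in the range of both. Let $\nu,\nu'$ be the laws of the last coordinates of $\mathcal N(0,S)$ and $\mathcal N(0,S')$, given that the others equal $\gamma_-$. Then a maximal coupling $(U,U')$ of $\nu,\nu'$ satisfies, with $\gamma=(\gamma_-,U)$,*
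$$
\mathbb P(U\ne U'\mid U)\le2\,d(S,S')\,\big(k+\gamma^\top S^+\gamma\big).
$$

*Proof.* We may assume $d=d(S,S')\le1/2$. Then $S$ and $S'$ have the same range. If the last coordinate is a function of the others on that range, $\nu$ and $\nu'$ are the same point mass.

Otherwise, let $p,p'$ be the Gaussian densities on the range. Choose linear coordinates in which $S=I$ and $S'=\operatorname{diag}(s_j)$. Then $|\log s_j|\le2d$ and $|s_j^{-1}-1|\le2d$, so
$$
|\log(p'/p)(\gamma)|\le d\,(k+\gamma^\top S^+\gamma).
$$
The same bound holds for the marginal densities at $\gamma_-$, since $d(S_-,S'_-)\le d$ and $\gamma_-^\top S_-^+\gamma_-\le\gamma^\top S^+\gamma$. The density $\varphi$ of $\nu'$ with respect to $\nu$ is the quotient of these two ratios. Under a maximal coupling,
$$
\mathbb P(U\ne U'\mid U)=(1-\varphi(U))_+\le|\log\varphi(U)|.\qquad∎
$$

**Proposition 3.7 (Sensitivity of one neuron).** *Put $\Lambda=32k(k+\log n)$. For every Netsor program of depth $D\ge1$ and every $\delta\in[1/n,1/4]$,*
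$$
d_{\rm TV}(\pi_{1/2},\pi_{1/2+\delta})\le41\,k^2\,(1+M/D)^D\,\Lambda^{D-1}\,\delta.
$$

*Proof.* Let $\operatorname{dep}(t)$ be the largest number of MatMul lines in a chain ending at $g^t$. Order the MatMul lines by depth, which does not change the execution. Then the $i$-th row of $H_t$ is a function of $x_i$ and of the $g_i^s$ with $\operatorname{dep}(s)<\operatorname{dep}(t)$.

*The coupling.* We construct an execution with bias $1/2$ and a primed one with bias $1/2+\delta$. Couple $x_i$ and $x_i'$ maximally, independently over $i$. At line $t$, given both pasts, couple the two conditional laws of Lemma 3.4 maximally, again independently over $i$.

Let $(\mathcal G_t)$ be the joint filtration. The conditional law of $g^t$ given $\mathcal G_{t-1}$ is $\mathcal F_{t-1}$-measurable. By backward induction, every bounded function $w$ of the unprimed execution satisfies
$$
\mathbb E[w\mid\mathcal G_s]=\mathbb E[w\mid\mathcal F_s].\tag{3.4}
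$$

Let $\tau_i\in\{0,\dots,M,\infty\}$ be the first index at which the two histories of neuron $i$ differ, with $0$ standing for the input. Put $d_t=d(S_t,S_t')$ and $e_t=\delta+\mathbb Ed_t$. We have $\mathbb P(\tau_i=0\mid x)\le2\delta$. For $s\ge1$, Lemma 3.6 applies on $\{\tau_i\ge s\}$ and gives
$$
\mathbb P(\tau_i=s\mid\mathcal G_{s-1},g^s)\le2d_s(k+\chi_{s,i}).\tag{3.5}
$$
These statements also hold with the two executions exchanged.

*The recursion.* Fix $t$ and write $w_i=w_i(H_t)$. Although $w_i$ may depend on lines after $s$, (3.4) lets us replace it by $\mathbb E[w_i\mid\mathcal F_s]$ when it multiplies $\mathbb 1\{\tau_i=s\}$. These conditional expectations still sum to at most $k$. By (3.5) and (3.3), for $s\ge1$,
$$
\mathbb E\sum_iw_i\mathbb 1\{\tau_i=s\}\le2k\,\mathbb E\big[d_s(k+\max_i\chi_{s,i})\big]\le\frac\Lambda2\,e_s.
$$
For $s=0$ the same argument gives the bound $2k\delta$.

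The $i$-th rows of $H_t$ and $H_t'$ can differ only if $\tau_i=0$, or $\tau_i=s$ with $\operatorname{dep}(s)<\operatorname{dep}(t)$. Lemma 3.5 therefore yields
$$
e_t\le5k\delta+\Lambda\sum_{\operatorname{dep}(s)<\operatorname{dep}(t)}e_s.
$$
Let $M_j$ be the number of MatMul lines of depth $j$, and put $a_j=5k\delta+\Lambda\sum_{\operatorname{dep}(s)\le j}e_s$. Then $a_j\le(1+M_j\Lambda)a_{j-1}$. Consequently
$$
\sum_se_s\le\frac{a_D}\Lambda\le5k\delta\,\Lambda^{D-1}\prod_{j=1}^D(1+M_j)\le5k\delta\,\Lambda^{D-1}(1+M/D)^D.
$$

*Conclusion.* By (3.5) and the second bound in (3.3),
$$
d_{\rm TV}(\pi_{1/2},\pi_{1/2+\delta})\le\frac1n\sum_i\mathbb P(\tau_i<\infty)\le\delta+8k\sum_se_s.\qquad∎
$$

### 3.3. Lipschitz programs and infinite-width sensitivity

In this subsection the program is a $\lambda$-Lipschitz block with $\lambda\ge1$ and $1\le L\le\log n$. We take $n$ large and $\vartheta\in[1/4,3/4]$.

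**Rescaling.** Put $K=1+12\lambda$ and multiply the vector defined at line $\ell$ by $K^{-\ell}$. From now on $g^1,\dots,g^M$ are the rescaled outputs of the MatMul lines, in program order.

At each neuron, the rescaled value of line $\ell$ is a function $V_\ell(\xi,\gamma)$ of the history $(\xi,\gamma)\in\{0,1\}\times\mathbb R^M$. Set $V_0=\xi$. If the $t$-th MatMul line is line $\ell$ and its parent is line $j$ (with $j=0$ for an input), put $F_t=K^{j-\ell}V_j$. Then $F_t$ depends only on $\xi,\gamma_1,\dots,\gamma_{t-1}$, and
$$
g^t=W_tF_t(x,g).
$$

Let $V=(V_\ell)_{\ell\ge1}$ and $F=(F_t)_t$. Write $\Delta$ for the change in a quantity when $\gamma$ changes. A NonLin line satisfies $|\Delta V_\ell|\le\lambda\sum_{j<\ell}K^{j-\ell}|\Delta V_j|$. Young's convolution inequality gives
$$
\|\Delta V\|\le\|\Delta\gamma\|+\tfrac1{12}\|\Delta V\|,\qquad\|\Delta F\|\le\tfrac1{12}\|\Delta V\|.
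$$
At $\gamma=0$ it gives likewise $\|V\|\le\frac1{12}(3+\|V\|)$ and $\|F\|\le\frac1{12}(1+\|V\|)$. Hence, in the variable $\gamma$,
$$
\operatorname{Lip}(V)\le2,\quad\|V(\xi,0)\|\le1,\qquad\operatorname{Lip}(F)\le\tfrac16,\quad\|F(\xi,0)\|\le\tfrac16.\tag{3.6}
$$

**Regularized infinite-width execution.** Put $\eta=n^{-1/6}$. Let $\xi\sim\text{Bernoulli}(\vartheta)$ and $\Gamma\sim\mathcal N(0,\Sigma)$ be independent, where
$$
\Sigma_{st}=\eta^2\delta_{st}+\mathbb 1\{W_s=W_t\}\,\mathbb E_\vartheta\big[F_s(\xi,\Gamma)F_t(\xi,\Gamma)\big].
$$
This defines the leading principal submatrices of $\Sigma=\Sigma(\vartheta)$ recursively. They dominate $\eta^2I$, and by induction they are smooth in $\vartheta$. Since $M\eta^2\le1/2$, (3.6) gives $\operatorname{tr}\Sigma\le\frac12+\frac1{18}(1+\operatorname{tr}\Sigma)$. Thus $\operatorname{tr}\Sigma\le1$ and $\mathbb E_\vartheta\|F\|^2\le1$, and $F$ and $V$ have uniformly bounded fourth moments.

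**Lemma 3.8.** *There is a universal $C$ such that, if $f(\xi,\gamma)$ is $1$-Lipschitz in $\gamma$ and $r^2=\mathbb E_\vartheta f(\xi,\Gamma)^2\le1$, then*
$$
\Big|\frac{d}{d\vartheta}\mathbb E_\vartheta f^2\Big|\le C^{M+1}r^{3/2}.
$$

*Proof.* Let $A_t$ be the best constant in place of $C^{M+1}$ for functions of $\xi,\gamma_1,\dots,\gamma_t$. The Bernoulli score is bounded by $4$, so $A_0\le4$. It suffices to prove
$$
A_t\le4+C\mathcal A,\qquad\text{where }\mathcal A=\sum_{s<t}A_s.
$$
Restrict $\Sigma$ and $\Gamma$ to the first $t$ coordinates, and write $\dot\Sigma=d\Sigma/d\vartheta$.

*Step 1: the derivative of the covariance.* Let $v$ be a unit vector supported on the first $s\le t$ coordinates. Then $v^\top\Sigma v=\eta^2+\mathbb E_\vartheta f_v^2$, where
$$
f_v=\Big(\sum_W\Big(\sum_{j:W_j=W}v_jF_j\Big)^2\Big)^{1/2}.
$$
This function is $1$-Lipschitz, is at most $\|F\|$, and depends only on $\xi,\gamma_1,\dots,\gamma_{s-1}$. For every $\sigma>0$ it follows that
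$$
|v^\top\dot\Sigma v|\le A_{s-1}(v^\top\Sigma v)^{3/4}\le A_{s-1}\,\sigma^{-1/2}\,v^\top(\Sigma+\sigma^2I)v.
$$
Put $N_\sigma=(\Sigma+\sigma^2I)^{-1/2}\dot\Sigma(\Sigma+\sigma^2I)^{-1/2}$. By the Courant–Fischer principle, its $s$-th smallest eigenvalue is at most $A_{s-1}\sigma^{-1/2}$, and its $s$-th largest is at least $-A_{s-1}\sigma^{-1/2}$. Summing the positive and negative parts of the eigenvalues gives
$$
\|N_\sigma\|\le2\mathcal A\,\sigma^{-1/2}.\tag{3.7}
$$

*Step 2: splitting the score by scale.* Work in an orthonormal basis in which $\Sigma=\operatorname{diag}(\sigma_a^2)$, and put $Z_a=\Gamma_a/\sigma_a$. When we differentiate $\mathbb E_\vartheta f^2$, the Bernoulli factor contributes at most $4r^2\le4r^{3/2}$. The Gaussian factor contributes $\frac12\sum_{\sigma\in2^{\mathbb Z}}\mathbb E[f^2Q_\sigma]$, where
$$
Q_\sigma=\sum_{a,b:\ \sigma\le\min(\sigma_a,\sigma_b)<2\sigma}\frac{\dot\Sigma_{ab}}{\sigma_a\sigma_b}\,(Z_aZ_b-\delta_{ab}).
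$$
Each coefficient is at most $2|(N_\sigma)_{ab}|$ in absolute value. By (3.7) and hypercontractivity, $\|Q_\sigma\|_{L^{16}}\le C\mathcal A\sigma^{-1/2}$.

Let $\tilde f$ be $f$ with the coordinates $\{Z_a:\sigma\le\sigma_a<2\sigma\}$ resampled. Every term of $Q_\sigma$ has mean zero in those coordinates, so $\mathbb E[\tilde f^2Q_\sigma]=0$. Gaussian concentration gives $\|f-\tilde f\|_{L^4}\le C\sigma$.

For $\theta\in\{\frac14,1\}$ we have $|f^2-\tilde f^2|\le(|f|+|\tilde f|)^{2-\theta}|f-\tilde f|^\theta$. Hölder's inequality with exponents $\frac2{2-\theta},\frac4\theta,\frac4\theta$ then gives
$$
|\mathbb E[f^2Q_\sigma]|\le C\mathcal A\,r^{2-\theta}\sigma^{\theta-1/2}.
$$
Use $\theta=1$ for $\sigma\le r$ and $\theta=\frac14$ for $\sigma>r$. Both sums over $\sigma$ are geometric, and both are at most $C\mathcal Ar^{3/2}$. ∎

The constant in the main theorem of [AMT26] depends on the program. We need a rate that is uniform over programs, and a crude one is enough.

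**Lemma 3.9.** *On an extension of the space of the finite-width execution there are vectors $\bar g^1,\dots,\bar g^M$ such that the rows $(x_i,\bar g_i^1,\dots,\bar g_i^M)$ are i.i.d. copies of $(\xi,\Gamma)$ and, with probability at least $3/4$,*
$$
\sum_t|g^t-\bar g^t|_n^2\le CL\eta^2.
$$
*The constant $C$ is universal.*

*Proof.* Append $M$ independent $\mathcal N(0,I/n)$ columns to each matrix $W$, obtaining $\widetilde W=(W,W')$. Let $\Sigma=\Omega^\top\Omega$ be the Cholesky factorization, with $\Omega$ upper triangular. Define recursively
$$
\bar h^t=\big(F_t(x,\bar g),\ \eta\sqrt n\,\mathbf e_t\big)\in\mathbb R^{n+M},\qquad z^t=\sqrt n\,\widetilde W_tu^t,\qquad\bar g^t=\sum_{s\le t}\Omega_{st}z^s.
$$
Here $\mathbf e_t$ is the $t$-th basis vector of $\mathbb R^M$, and $u^t$ is the normalized residual of $\bar h^t$ against the $\bar h^s$ with $s\in I_t\setminus\{t\}$. By (G), the $z^t$ are independent standard Gaussian vectors, independent of $x$. So the rows have the stated law.

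The matrix $\widehat\Omega_{st}=\mathbb 1\{W_s=W_t\}\langle u^s,\bar h^t\rangle/\sqrt n$ is the Cholesky factor of
$$
\widehat\Sigma_{st}=\mathbb 1\{W_s=W_t\}\langle\bar h^s,\bar h^t\rangle/n.
$$
Since $\widetilde W_t\bar h^t=\sum_s\widehat\Omega_{st}z^s$, we get
$$
b^t:=W_tF_t(x,\bar g)-\bar g^t=\sum_s(\widehat\Omega-\Omega)_{st}z^s-\eta\sqrt n\,W_t'\mathbf e_t.
$$

The matrix $\widehat\Sigma$ is an average of $n$ i.i.d. matrices with mean $\Sigma$, and $\mathbb E\|\widehat\Sigma-\Sigma\|^2\le\mathbb E\|F\|^4/n$. Hence, with probability at least $3/4$,
$$
\|\widehat\Sigma-\Sigma\|\le\frac C{\sqrt n},\qquad\sum_t\big(|z^t|_n^2+\|W_t'\mathbf e_t\|^2\big)\le CL,\qquad\max_t\|W_t\|_{\rm op}\le3.
$$

On this event every matrix $S=O^\top O$ on the segment from $\Sigma$ to $\widehat\Sigma$ satisfies $\eta^2I\preceq S\preceq2I$. Along the segment, the Cholesky factor obeys $\dot O=UO$, where $U$ is upper triangular and $U+U^\top=O^{-\top}\dot SO^{-1}$. Therefore
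$$
\|\widehat\Omega-\Omega\|\le C\eta^{-2}n^{-1/2}=C\eta,
$$
and $\sum_t|b^t|_n^2\le CL\eta^2$.

Finally, $g^t-\bar g^t=W_t(F_t(x,g)-F_t(x,\bar g))+b^t$. By (3.6), the quantity $\Delta=(\sum_t|g^t-\bar g^t|_n^2)^{1/2}$ satisfies $\Delta\le\frac36\Delta+C\sqrt L\,\eta$. ∎

## 4. Proof of main results

Suppose that $\operatorname{err}(T)\le\varepsilon$ and $\varepsilon\ge n^{-1/2}$. Run $T$ on $h=h'=x$ under $\mathbb P_\vartheta$. Since $x\star x$ has mean $\vartheta$ and variance at most $1/(4n)$,
$$
\mathbb E_\vartheta(y_1-\vartheta)^2=\mathbb E_\vartheta|y-\vartheta\mathbf 1|_n^2\le4\varepsilon^2.\tag{4.1}
$$

### 4.1. Proof of Theorems 1.1 and 1.2

*Upper bounds.* Apply Lemma 3.1 with $p=2$ to the power block, for which $q=1+h\star h'\le2$.

For Theorem 1.1 take $m_t=\lceil\log n/(4\log\kappa)\rceil$ for all $t$. Then $\beta\le D\kappa n^{-1/4}$ and $P_{D-1}\ge(c\log n)^{D-1}$, so the error is $O((\log n)^{1-D})$.

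For Theorem 1.2 take $m_t=t+1$. Then $P_t=(t+1)!$ and $\beta\le e^\kappa/\sqrt n$, so the error is at most $C(n^{-1/2}+1/D!)$. The least $D$ with
$$
D!\ge\sqrt n\,\log n\tag{4.2}
$$
is $(\frac12+o(1))\log n/\log\log n$.

*Lower bounds.* We may assume $D\ge1$, by adding an unused line. Put $\varepsilon=\max(\operatorname{err}(T),n^{-1/2})$, and suppose first that $\varepsilon\le1/32$. Take $\delta=8\varepsilon$. By (4.1), $\mathbb P_\vartheta(|y_1-\vartheta|\ge\delta/2)\le1/4$. Hence $d_{\rm TV}(\pi_{1/2},\pi_{1/2+\delta})\ge1/2$, and Proposition 3.7 gives
$$
\max\big(\operatorname{err}(T),n^{-1/2}\big)\ge\frac1{656\,k^2\,(1+M/D)^D\,\big(32k(k+\log n)\big)^{D-1}}.\tag{4.3}
$$
This also holds trivially when $\varepsilon>1/32$.

For bounded $M$, the right side is at least $c(\log n)^{1-D}$, which exceeds $n^{-1/2}$ for large $n$. This proves Theorem 1.1.

For Theorem 1.2 we may assume $k\le M\le\log n$. Since $D\le M$ and $(1+M/D)^D\le e^M$, (4.3) implies
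$$
\sqrt n\le656\,A\,k^2\,(64e\,k\log n)^M.
$$
Therefore
$$
M\ge\Big(\frac12-o(1)\Big)\frac{\log n}{\log k+\log\log n}.\tag{4.4}
$$
This gives the constant $\frac14$ in general, and $\frac12$ when $k=(\log n)^{o(1)}$. The power block has $k=1$, so the latter is attained. ∎

### 4.2. Proof of Theorem 1.3

The upper bound is Lemma 3.3 with $t$ of order $\log(1/\varepsilon)$.

For the lower bound, let $T$ be $\lambda$-Lipschitz with $\operatorname{err}(T)\le\varepsilon$. Taking $\varepsilon_0$ small forces $n$ to be large. We may assume that the output is defined by the last line, so that $y=K^LV_L(x,g)$.

If $(2K)^L>n^{1/12}$, then $L\ge c\log n\ge c\log(1/\varepsilon)$ and we are done. Otherwise $L\le\log n$ and $K^L\sqrt L\le n^{1/12}$, so Section 3.3 applies.

Fix $\vartheta\in[1/4,3/4]$ and put $f_\vartheta=V_L-K^{-L}\vartheta$. By (4.1) and Chebyshev's inequality, each of the events
$$
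|f_\vartheta(x,g)|_n\le CK^{-L}\varepsilon,\qquad\Big|\,|f_\vartheta(x,\bar g)|_n^2-\mathbb E_\vartheta f_\vartheta(\xi,\Gamma)^2\Big|\le\frac C{\sqrt n}
$$
has probability at least $9/10$. With positive probability they occur together with the event of Lemma 3.9. Since $f_\vartheta$ is $2$-Lipschitz, we obtain the deterministic bound
$$
\big\|K^LV_L(\xi,\Gamma)-\vartheta\big\|_{L^2(\mathbb P_\vartheta)}\le C\big(\varepsilon+K^L\sqrt L\,n^{-1/6}\big)\le C\varepsilon^{1/6}=:\varepsilon'.\tag{4.5}
$$
For $\varepsilon_0$ small we have $\varepsilon'\le1/20$.

Now let $f=\frac12f_{1/2}$, which is $1$-Lipschitz, and put $r(\vartheta)=(\mathbb E_\vartheta f^2)^{1/2}$. By (4.5), $r\le1$ on $[1/4,3/4]$, and
$$
2K^Lr(\tfrac12)\le\varepsilon',\qquad2K^Lr(\tfrac12+5\varepsilon')\ge4\varepsilon'.
$$
Lemma 3.8 shows that $\sqrt r$ is $C^{L+1}$-Lipschitz in $\vartheta$. Hence
$$
\sqrt{\varepsilon'/(2K^L)}\le5\,C^{L+1}\varepsilon'.
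$$
This gives $\varepsilon\ge C_\lambda^{-L}$, that is, $L\ge c\log(1/\varepsilon)$. ∎

### 4.3. Proof of Theorem 2.1

*(i)* Represent each scalar $s$ by a vector $\hat s$. Scalar maps and parametric nonlinearities then become NonLin lines. Replace each Kernel line $s=h\star h'$ by
$$
\hat s=\hat q\big((\hat h+\hat h')/2\big)-\hat q\big((\hat h-\hat h')/2\big),
$$
using Program 1 with fresh matrices, $m_t=t+1$, and the least $D$ satisfying (4.2).

We show by induction on the lines that, in every $L^p$, the quantities $|h|_n$ and $|s|$ are $O(1)$, while $|h-\hat h|_n$ and $\|\hat s-s\mathbf 1\|_\infty$ are $O(n^{-1/2})$.

- For Lipschitz maps this is immediate.
- For MatMul lines it follows from Hölder's inequality and the bounded moments of $\|W\|_{\rm op}$.
- For a Kernel line, apply Lemma 3.1 conditionally on the past. It shows that $\|\hat s-(\hat h\star\hat h')\mathbf 1\|_\infty$ is $O(n^{-1/2})$ in every $L^p$. Moreover $|s|\le|h|_n|h'|_n$ and
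$$
|\hat h\star\hat h'-s|\le|h-\hat h|_n|h'|_n+|\hat h|_n|h'-\hat h'|_n.
$$
- For a parametric nonlinearity, (2.1) bounds the error by
$$
C(1+|s|+\|\hat s\|_\infty)\,|h-\hat h|_n+C(1+|h|_n+|\hat h|_n)\,\|\hat s-s\mathbf 1\|_\infty,
$$
where each norm is summed over the arguments. It also bounds the size of the output by $C(1+|s|)(1+|h|_n)$. Hölder's inequality applies again.

*(ii)* Let $x$ have i.i.d. Bernoulli$(\vartheta)$ coordinates, with $\vartheta\in[1/2,3/4]$. Couple the two programs optimally given $x$, and let $I$ be an independent uniform index.

In (1.1) we have $g=|x|_nZ$ with $Z$ standard Gaussian. Both $|x|_n^2$ and $s$ are within $C/\sqrt n$ of $\vartheta$ in $L^4$. So the statistic $\zeta=\hat g_I-\sqrt{3/2}\,\hat y_I$ satisfies
$$
\|\zeta-\alpha(\vartheta)Z_I\|_{L^2}\le\frac{C_1}{\sqrt n},\qquad\alpha(\vartheta)=\sqrt\vartheta\,\Big(1-\sqrt{\tfrac3{2+2\vartheta}}\Big),
$$
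where $C_1$ depends only on $A$. Note that $\alpha(\frac12)=0$ and $\alpha(\frac12+\delta)\ge c\delta$.

Take $\delta=C_2/\sqrt n$ with $C_2$ large. The event $\{|\zeta|\le4C_1/\sqrt n\}$ has probability at least $15/16$ at $\vartheta=\frac12$, and at most $1/4$ at $\vartheta=\frac12+\delta$. It depends only on the history of neuron $I$ in the Netsor program, so $d_{\rm TV}(\pi_{1/2},\pi_{1/2+\delta})\ge1/2$. If $M\le\log n$, Proposition 3.7 gives (4.4) as before, and the claim follows. ∎
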